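# Representational geometry of binary codes from low-dimensional pre-activations: a construction and a lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance eigenspectrum of nonlinear neurons does not determine how many latent variables drive them. Would the full matrix of distances between activity patterns reveal more? We study this question for binary codes with at most $n$ neurons and $n$ patterns, asking how many latents a population of threshold neurons needs to reproduce every Hamming distance up to a relative error. We first show that $n^{o(1)}$ latents always suffice, with an error that vanishes slowly as $n\to\infty$. The known polynomial lower bounds for dimension reduction in $\ell_1$ therefore do not carry over to the pre-activation dimension. We then construct codes that need $\exp(\Omega(\sqrt{\log n}))$ latents at any fixed distortion, so threshold neurons obey no Johnson–Lindenstrauss lemma. These codes have $N$ neurons and $N^{O(\log N)}$ patterns, and their distances alone force $\Omega(N/\log^4N)$ latents. At any fixed distortion greater than one, the worst-case number of latents thus grows faster than every power of $\log n$ and more slowly than every positive power of $n$.

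## 1 Introduction

Population activity in mouse visual cortex has a heavy-tailed covariance eigenspectrum [1]. Schmutz et al. [2] showed that a heavy tail need not reflect many latent variables: in their solvable model, two latents read out by threshold neurons produce a power law. They called the linear dimension before the nonlinearity the *pre-activation dimension*, and argued that the eigenspectrum leaves it undetermined. How far does this indeterminacy extend? A much more detailed summary of a code is its representational geometry, the matrix of distances between its activity patterns [3]. Can a few latents imitate the geometry of any binary code?

Two classical results suggest opposite answers. Euclidean distances between $n$ points can be reproduced, up to a fixed relative error, in $O(\log n)$ dimensions [4]. Hamming distances, on the other hand, can require $n^{\Omega(1)}$ dimensions of $\ell_1$ [5], and almost $n$ when the error is small [6, 7]. Neither result settles the question. Linear readouts do not give binary activity, and an embedding in $\ell_1^d$ describes only populations in which each neuron reads a single latent.

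Here, we show that the answer lies strictly between these two behaviors. We first construct, for any binary code, a threshold population with a subpolynomial number of latents and nearly the same geometry (Sec. 3). We then exhibit codes for which no polylogarithmic number suffices (Sec. 4). Complete proofs are given in the Appendix.

## 2 Threshold Models of a Binary Code

A *code* with $N$ neurons and $T$ patterns is a set $X\subset\{0,1\}^N$ of size $T$. Its geometry is given by

$$\delta(x,y):=\frac1N\sum_{i=1}^N|x_i-y_i|.$$

Let $\Theta(v)=1$ for $v\ge0$ and $\Theta(v)=0$ otherwise. A *threshold model* of $X$ with pre-activation dimension $d$ assigns a latent vector $\mathbf z_x\in\mathbb R^d$ to each $x\in X$. It has finitely many neurons $c$, each with input weights $\mathbf u_c\in\mathbb R^d$ and a population weight $\nu_c>0$. Its responses and distances are

$$c(x):=\Theta(\mathbf u_c\cdot\mathbf z_x),\qquad \delta'(x,y):=\sum_c\nu_c\,|c(x)-c(y)|.$$

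Neuron-specific biases cost one extra latent. The model has *distortion at most $D$* if, after a common rescaling of the $\nu_c$,

$$\delta(x,y)\le\delta'(x,y)\le D\,\delta(x,y)\qquad\text{for all }x,y\in X.\tag{1}$$

The model's neurons need not resemble those of the code, and their number is unrestricted.

It is essential that the error be relative. An additive error $\varepsilon$ is achieved by sampling $O(\varepsilon^{-2}\log T)$ neurons of the code and giving each its own latent. Such a model, however, can confuse nearby patterns altogether.

## 3 Subpolynomially many latents suffice

**Theorem 1.** *For all sufficiently large $n$, every code with $N,T\le n$ has a threshold model with*

$$d\le n^{8/(\ln\ln n)^{1/3}}\qquad\text{and}\qquad|\delta'(x,y)-\delta(x,y)|\le\frac{\delta(x,y)}{(\ln\ln n)^{1/4}}\quad\text{for all }x,y\in X.$$

*The model has $\lceil n\ln^2n\rceil$ neurons, with equal population weights summing to one.*

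The proof is in Appendix A. Resolving the smallest distances can take many neurons, but a small sample resolves a short range of scales around any one pattern. We therefore build each model neuron from pieces of many neurons of the code, changing sample as we descend through the scales. Each change creates seams, which could inflate small distances. To make the seams cheap, we place them at scales where the code is locally covered by few landmarks, and we match the two samples on those landmarks.

The theorem relies on neurons that mix latents. If each neuron thresholds a single coordinate of $\mathbf z_x$, then $\delta'$ is a sum of $d$ line metrics. For the binary codes of [6, 7], such a model needs $d\ge n^{1-O(1/\log(1/\varepsilon))}$ at fixed distortion $1+\varepsilon$.

The error in Theorem 1 vanishes slowly, and some slowness is unavoidable.

**Proposition 1.** *There is a constant $c_1>0$ with the following property. For every sufficiently large power of two $N$, there is a code with $N$ neurons and at most $2N(N+1)$ patterns such that every threshold model of distortion at most $1+1/(24\log_2N)$ has $d\ge c_1N$.*

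Thus a relative error of order $1/\log n$ can already require $\Omega(\sqrt n)$ latents (proof in Appendix C).

## 4 Polylogarithmically many latents do not suffice

We now allow a large distortion.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $D\ge1$ and $N\ge C$, there is a code with $N$ neurons and at most $N^{CD^8\ln N}$ patterns such that every threshold model of distortion at most $D$ has*

$$d\ge e^{-CD^2}\,\frac{N}{\ln^4N}.$$

The proof is in Appendix B. The code is a version of the random feedforward population of [2, Sec. 3], with sparse latents. The latents form blocks, and each stimulus activates one shared block and one of $N$ others.

The response boundary of any model neuron must consist of pieces of the $N$ original threshold hyperplanes. The smallest distances limit how much each hyperplane can be used, while the largest distances force the pieces to line up. Together, these constraints make the model reveal the random weights of many original neurons, which a low-dimensional model cannot do.

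The lower bound is not specific to the step function. On a finite set of inputs, a nondecreasing activation function is a constant plus a nonnegative combination of shifted steps. Theorem 2 therefore holds, with $d+1$ in place of $d$, for models with arbitrary neuron-specific nondecreasing activations, provided distances between responses are measured in $\ell_1$.

Let $d^*(n,D)$ be the least $d$ such that every code with $N,T\le n$ has a threshold model of dimension at most $d$ and distortion at most $D$. Taking $\ln N$ of order $\sqrt{\ln n}/D^4$ in Theorem 2 and combining it with Theorem 1 gives the following.

**Corollary 1.** *There is an absolute constant $c_2>0$ such that, for each fixed $D>1$ and all sufficiently large $n$,*

$$\exp\!\big(c_2D^{-4}\sqrt{\ln n}\big)\le d^*(n,D)\le n^{8/(\ln\ln n)^{1/3}}.$$

## 5 Summary of Technical Contributions and Previous Works

**Dimension reduction for Hamming distances** Every $n$-point $\ell_1$ metric is approximated within $1+\varepsilon$ by $O(n/\varepsilon^2)$ weighted binary coordinates [8], and polynomial dimension is necessary when the target is $\ell_1^d$ [5–7, 9]. Random threshold neurons reproduce angular distances with additive error [10]. To our knowledge, Theorem 1 is the first subpolynomial bound on the pre-activation dimension for arbitrary Hamming geometries with relative error.

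The closest construction is that of Gottlieb and Krauthgamer [11], who group cuts by their restriction to a net in a single-scale embedding of doubling subsets of $\ell_1$. We treat all scales together and make no doubling assumption. We also borrow landmarks from portal decompositions [12], the random partition from [13], the telescoping of ball sizes from [14], and least-element lists from [15]. Lemma 3 extends the sign-change argument of [16] to several coordinates, using dominant monomials as in Viro's patchworking [17].

**Lower bounds on the pre-activation dimension** For a prescribed binary response matrix, the pre-activation dimension is essentially the sign-rank, which is large for random matrices by a counting argument [16, 18]. In Theorem 2, only approximate distances are prescribed, and the new step is to extract the random weights from them. Turning a Lipschitz bound into a bound on the total perimeter of cuts is an idea of Cheeger and Kleiner [19]. Proposition 1 uses the short-diagonals inequality, as does [9].

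## 6 Discussion

**What geometry can certify** Consider $N$ binary neurons whose pattern distances are known up to a fixed factor greater than one. With polynomially many patterns, these distances are always compatible with $N^{o(1)}$ latents. With $N^{O(\log N)}$ patterns, they can force nearly $N$. The indeterminacy described in [2] thus has a counterpart for the entire distance matrix, but one that depends on the size of the stimulus set.

**Correlations between neurons** The expression $\Theta(\mathbf u\cdot\mathbf z)$ is symmetric in weights and latents. Our results therefore also apply to the transposed problem, in which one matches the fraction of time bins in which each pair of neurons disagrees. For neurons that are active half of the time, as in the ring model of [2], this fraction is $(1-C_{ij})/2$, where $C_{ij}$ is their correlation.

**Limitations** The two bounds in Corollary 1 do not match. Both are asymptotic, and Theorem 1 gives no useful compression at the size of present recordings. We treat noise-free binary codes and impose no dynamics on the latents. We do not claim that the model of Theorem 1 preserves the tail of the eigenspectrum. Finally, Theorem 2 concerns Hamming and $\ell_1$ distances; by [4], it has no analog for Euclidean distances between graded responses.

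# Appendix

## A Proof of Theorem 1

Throughout, $n$ is large and implicit constants are absolute. We write $B(x,r)$ for closed balls in $(X,\delta)$, and $|A|$ for the measure of $A\subset[0,1)$. Set

$$q=\ln\ln n,\quad m=\lceil q^{1/3}\rceil,\quad Q=\lfloor\sqrt{\ln n}\rfloor,\quad\eta=q^{-2},\quad\Lambda=\lceil n^{1/m}\rceil,\quad R_j=\Lambda^{-j}.$$

Distinct points of $X$ are at distance at least $1/n\ge R_m$. Also, $\Lambda$ exceeds any fixed power of $(Q!\ln n)^m$.

### A.1 Samples and encodings

View the neurons of the code as functions $X\to\{0,1\}$, with uniform distribution $\mu$. Consider the events stating that a neuron, restricted to a given set of at most $Q$ points, equals a given function or its complement. There are at most $(2n)^Q$ such events, and they include the event of separating two given points.

For each $0\le j\le m$, there is a multiset $S_j$ of $\Lambda^{j+5}$ neurons whose empirical distribution $\mu_j$ satisfies

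$$|\mu_j(E)-\mu(E)|\le\Lambda^{-2}\mu(E)+\Lambda^{-j-2}\tag{2}$$

for all these events. Indeed, by Bernstein's inequality, an independent sample violates (2) for a given $E$ with probability at most $2e^{-\Lambda/3}$. Let $\delta_j(x,y)$ be the fraction of $S_j$ that separates $x$ and $y$.

Divide $[0,1)$ into $\Lambda^{j+5}$ equal intervals, called *level-$j$ cells*. A *level-$j$ encoding* is a family of sets $A(x)\subset[0,1)$, $x\in X$, obtained as follows. Match the cells bijectively with $S_j$. On each cell, let $x\mapsto\mathbf 1_{A(x)}$ be either the matched neuron or its complement. In any such encoding, $A(x)\triangle A(y)$ is a union of level-$j$ cells of total measure $\delta_j(x,y)$.

**Lemma 1.** *Let $A$ be a level-$(j-1)$ encoding, and let $Z\subset B(y,R_{j-1})$ contain $y$ and have at most $Q$ points. There is a level-$j$ encoding $A'$ with $A'(y)=A(y)$ and $|A'(z)\triangle A(z)|\le R_j$ for all $z\in Z$.*

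*Proof.* Define the type of a function $c:X\to\{0,1\}$ as $(c(z)\oplus c(y))_{z\in Z}$. Each nonzero type has $\mu$-probability at most $R_{j-1}$. By (2), its frequencies in $S_{j-1}$ and $S_j$ differ by at most $4\Lambda^{-j-1}$. The two type distributions are therefore within $2^{Q+2}\Lambda^{-j-1}\le R_j$ in total variation.

Each level-$j$ cell inherits a type from $A$. We can thus match the level-$j$ cells with $S_j$ so that types agree outside a set of measure at most $R_j$. Choosing the complements so that $A'(y)=A(y)$ gives the claim. □

### A.2 Random labels

Given an ordering of $X$, let $f_s(x)$ be the earliest point of $B(x,s)$. Fix an ordering such that, for every $x$, the function $s\mapsto f_s(x)$ takes at most $3\log_2n$ values.

Such an ordering exists. Under a random ordering, the number of values is at most the number $\mathcal R$ of records in a random permutation of $T$ objects. Since $\mathbb E\,2^{\mathcal R}=\prod_{i\le T}(1+1/i)=T+1$, Markov's inequality and a union bound over $x$ suffice.

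Put $W=\lfloor\ln\Lambda/(2\ln(11/\eta))\rfloor$. At each level $j=1,\dots,m$, we make the following choices, all independently.

*Scale.* Choose $i$ uniformly in $\{0,\dots,W-1\}$, and set

$$r_j=\tfrac1{11}R_{j-1}(\eta/11)^i,\qquad t_j=\eta r_j.$$

Then $t_j\ge R_j\sqrt\Lambda$. Call $x$ *good* at level $j$ if $\#B(x,11r_j)\le Q\,\#B(x,t_j)$, and *bad* otherwise.

Over all levels and all choices of $i$, the intervals $[t_j,11r_j]$ have disjoint interiors. Each choice that makes $x$ bad multiplies the size of the ball around $x$ by more than $Q$, so there are at most $\ln n/\ln Q$ such choices. Hence

$$\sum_{j=1}^m\mathbb P(x\text{ is bad at level }j)\le\frac{\ln n}{W\ln Q}=O\Big(\frac{m\ln q}{q}\Big).\tag{3}$$

*Landmarks.* For each possible scale, fix a maximal set $Y_j$ of good points with pairwise distances greater than $2t_j$. Every good point is within $2t_j$ of $Y_j$.

Any ball of radius $5r_j$ contains at most $Q$ landmarks. To see this, let $y$ be the landmark in the ball that minimizes $\#B(y,t_j)$. The $t_j$-balls around the landmarks in the ball are disjoint and lie in $B(y,11r_j)$, and $y$ is good.

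We can therefore fix a greedy coloring of $Y_j$ with $Q$ colors in which landmarks within $5r_j$ of each other have different colors. Order the colors uniformly at random.

*Radii.* Choose $\rho_j$ uniformly in $[2t_j,3t_j]$ and $\rho'_j$ uniformly in $[r_j,2r_j]$. Choose $s_j\in[R_j,R_j\sqrt\Lambda]$ with density $2/(s\ln\Lambda)$.

Call $x$ *active* at level $j$ if $\delta(x,Y_j)\le\rho_j$. Good points are always active. The *label* $y_j(x)$ of an active point is the landmark of earliest color in $B(x,\rho'_j)$.

**Lemma 2.** *Fix $x,x'\in X$, write $\delta=\delta(x,x')$, and condition on $r_j$.*

*(i) The probability that both points are active, with different labels, is at most $(1+\ln Q)\delta/r_j$.*

*(ii) The probability that exactly one is active is at most $\delta/t_j$, and is zero if both are good.*

*(iii) $\mathbb E\big[s_j\mathbf 1\{f_{s_j}(x)\ne f_{s_j}(x')\}\big]=O(m\delta)$.*

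*Proof.* For (i), we may assume $\delta\le r_j$. Let $e(y)=\min\{\delta(y,x),\delta(y,x')\}$. The landmarks with $e(y)\le2r_j$ are pairwise within $5r_j$, so they have distinct colors. List them by increasing $e(y)$.

If the labels differ, the landmark $y$ of earliest color among those with $e(y)\le\rho'_j$ lies in only one of the two balls. This requires $\rho'_j\in[e(y),e(y)+\delta)$. If $y$ is the $i$-th in the list, it also requires that $y$ have the earliest color among the first $i$. These independent events have probabilities at most $\delta/r_j$ and $1/i$. Summing over $i\le Q$ proves (i).

Statement (ii) holds because the distance to $Y_j$ is 1-Lipschitz and good points are active.

For (iii), suppose $f_s(x)\ne f_s(x')$ and, say, $z=f_s(x)$ is the earlier one. Then $z\notin B(x',s)$, so $\delta(x,z)\le s<\delta(x,z)+\delta$. Such values of $s$ have total length at most $6\delta\log_2n$. The expectation is therefore at most $12\delta\log_2n/\ln\Lambda=O(m\delta)$. □

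### A.3 Joining the encodings

Fix a level-0 encoding $A_\varnothing$. Given the scales, define a level-$j$ encoding $A_p$ for every sequence $p=(y_1,\dots,y_j)\in Y_1\times\dots\times Y_j$. To do so, apply Lemma 1 to $A_{(y_1,\dots,y_{j-1})}$ with $y=y_j$ and $Z=Y_j\cap B(y_j,5r_j)$. These encodings depend only on the scales.

A point $x$ follows its labels until the first level $j$ at which it is inactive. There it stops, and we set $x^*=f_{s_j}(x)$. If it never stops, we set $x^*=x$. With $p(x)$ the sequence of labels followed, define

$$\widehat A(x):=A_{p(x)}(x^*).$$

Suppose $x$ reaches level $j$ with label sequence $p$. We claim that

$$|\widehat A(x)\triangle A_p(x)|\le\begin{cases}2s_j&\text{if }x\text{ stops at level }j,\\10t_j&\text{otherwise.}\end{cases}\tag{4}$$

In the first case, the left side is $\delta_{j-1}(x,x^*)$, which is at most $2s_j$ by (2).

In the second case, let $y=y_j(x)$, and take $z\in Y_j$ with $\delta(x,z)\le3t_j$. Then $z\in B(y,5r_j)$, so Lemma 1 and (2) give

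$$|A_{(p,y)}(x)\triangle A_p(x)|\le\delta_j(x,z)+R_j+\delta_{j-1}(x,z)\le9t_j.$$

Each later level $i$ likewise contributes at most $9t_i\le9R_{i-1}$. These contributions sum to at most $18R_j\le t_j$, which proves (4).

Now fix $x\ne x'$, write $\delta=\delta(x,x')$, and let

$$\mathcal E=\big|\,|\widehat A(x)\triangle\widehat A(x')|-\delta\,\big|.$$

If the two points are active with equal labels at every level, then (2) gives $\mathcal E=|\delta_m(x,x')-\delta|\le2\Lambda^{-2}\delta$.

Otherwise, let $j$ be the first level at which this fails. Their common level-$(j-1)$ encoding reproduces $\delta$ within $\Lambda^{-2}\delta+\Lambda^{-j-1}$, and $\Lambda^{-j-1}\le s_j\le t_j$. By (4), there are three cases.

- If at least one point is active at level $j$, then $\mathcal E\le\Lambda^{-2}\delta+21t_j$.
- If both stop and $f_{s_j}(x)\ne f_{s_j}(x')$, then $\mathcal E\le\Lambda^{-2}\delta+5s_j$.
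- If both stop and $f_{s_j}(x)=f_{s_j}(x')$, then $\mathcal E=\delta$.

Only bad points can stop, and whether a point is bad at level $j$ depends only on $r_j$. Lemma 2 and (3) therefore give

$$\frac{\mathbb E\,\mathcal E}{\delta}\le2\Lambda^{-2}+21m\eta(1+\ln Q)+O(m)\sum_j\mathbb P(x\text{ or }x'\text{ is bad at level }j)=O(q^{-1/3}\ln q).\tag{5}$$

Define a random neuron by making all the choices above, drawing $\theta$ uniformly in $[0,1)$, and setting $c(x)=\mathbf 1\{\theta\in\widehat A(x)\}$. By (5), it separates $x$ and $x'$ with probability $(1+O(q^{-1/3}\ln q))\,\delta$, which is at least $1/(2n)$.

Take $\lceil n\ln^2n\rceil$ independent copies. By the Chernoff bound and a union bound over pairs, some outcome reproduces all these probabilities with relative error at most $5/\sqrt{\ln n}$. The total relative error is below $q^{-1/4}$. It remains to bound the pre-activation dimension of these neurons.

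### A.4 Pre-activation dimension

**Lemma 3.** *Let finitely many binary neurons be indexed by points of $\mathbb R^b$. Suppose that, for each $x\in X$, axis $l$ can be divided into at most $q_l$ intervals so that the response to $x$ is constant on each of the resulting boxes. Then the neurons can be realized with pre-activation dimension at most $\prod_lq_l$.*

*Proof.* Replacing coordinates by their ranks, we may assume that they are integers. Fix $x$. On axis $l$, number the intervals from $0$, and let interval $k\ge1$ begin at the integer $a_{lk}$. Put

$$e_{lk}(v)=\sum_{i=1}^k(2v-2a_{li}+1).$$

The $i$-th summand is at least $1$ if $v\ge a_{li}$ and at most $-1$ otherwise. So when $v$ lies in interval $k$, the value $e_{lk}(v)$ exceeds every other $e_{lk'}(v)$ by at least $1$.

Let $\epsilon_{\mathbf k}=\pm1$ encode the response on box $\mathbf k=(k_1,\dots,k_b)$, and take $H>\prod_lq_l$. In the sum

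$$\sum_{\mathbf k}\epsilon_{\mathbf k}H^{\sum_le_{lk_l}(v_l)},$$

the term of the box containing $\mathbf v$ outweighs all the others together. The sum therefore has the correct sign. It is the inner product of $(H^{2\,\mathbf k\cdot\mathbf v})_{\mathbf k}$, which depends only on the neuron, with a vector that depends only on $x$. □

There are at most $(W\,Q!)^m$ choices of scales and color orders. We give each choice its own block of latents. Within a block, a neuron is indexed by its $3m$ radii and by $\theta$.

Fix $x$. The pair $(p(x),x^*)$ is constant on the boxes of a grid with at most $2$ intervals for each $\rho_j$, at most $Q+1$ for each $\rho'_j$, and at most $3\log_2n$ for each $s_j$. The product of these bounds is $G=(6(Q+1)\log_2n)^m$.

On one box, write $p(x)=(y_1,\dots,y_J)$, $y_{J+1}=x^*$, and $p_j=(y_1,\dots,y_j)$. Since $A_{p_j}(y_j)=A_{p_{j-1}}(y_j)$, the set $\widehat A(x)$ is the symmetric difference of $A_\varnothing(y_1)$ and the sets

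$$A_{p_j}(y_j)\triangle A_{p_j}(y_{j+1}),\qquad1\le j\le J.$$

We have $\delta(y_j,y_{j+1})\le2r_j+R_j\le R_{j-1}$. By (2), the $j$-th set consists of at most $2R_{j-1}\Lambda^{j+5}=2\Lambda^6$ cells. The set $A_\varnothing(y_1)$ consists of at most $\Lambda^5$ cells. Hence $\widehat A(x)$ has at most $4(m+1)\Lambda^6$ endpoints.

Refining over all boxes divides the $\theta$-axis into at most $5(m+1)G\Lambda^6$ intervals. Lemma 3 now gives

$$d\le(W\,Q!)^m\cdot5(m+1)G^2\Lambda^6\le\Lambda^7\le n^{8/q^{1/3}}.\qquad\square$$

## B Proof of Theorem 2

We use three published results.

- **Warren's theorem** [18]. A family of $M\ge v$ real polynomials of degree at most $2$ in $v$ variables has at most $(8eM/v)^v$ strict sign patterns.
- **Gaussian isoperimetry** [20]. If a finite union of polyhedra, or its complement, has standard Gaussian measure $p\le1/2$, then its Gaussian surface area is at least $c_0\,p\sqrt{\ln(1/p)}$. Here $c_0>0$ is absolute.
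- **Pisier's inequality** [21]. If $F$ is smooth and Lipschitz and $g,g'$ are independent standard Gaussian vectors, then $\mathbb E|F(g)-F(g')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F(g)\|$.

After scaling up the $\mathbf u_i$, a matrix $\Theta(\mathbf u_i\cdot\mathbf z_a)$ records the strict signs of $\mathbf u_i\cdot\mathbf z_a+1$. By Warren's theorem, for $d\le N/2$,

$$\#\{N\times N\text{ binary matrices of pre-activation dimension at most }d\}\le(4eN/d)^{2Nd}.\tag{6}$$

### B.1 The code

Set

$$\sigma=\frac1{16D},\quad K=\frac D\sigma,\quad\kappa=2^{-14}K^{-2},\quad k=\lceil8\kappa^{-2}\ln N\rceil,\quad\tau=\frac{\sigma\kappa^2}{k}.$$

**Lemma 4.** *For $N$ larger than an absolute constant, there are unit vectors $\xi_{ai}\in\mathbb R^k$, for $0\le a\le N$ and $1\le i\le N$, such that:*

*(i) $|\xi_{ai}\cdot\xi_{aj}|\le\kappa$ for all $a$ and all $i\ne j$;*

*(ii) for all $d\ge1$, all signs $\epsilon_i$, and all $N\times N$ binary matrices $(b_{ia})$ of pre-activation dimension at most $d$,*

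$$\sum_{a=1}^N\Big\|\sum_{i=1}^N\epsilon_ib_{ia}\xi_{ai}\Big\|\le5N^2\sqrt{\frac{d\ln N}{N}}.$$

*Proof.* Draw the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, (i) fails with probability at most $N^3e^{-k\kappa^2/2}\le1/N$.

For fixed $\epsilon$ and $b$, the left side of (ii) has mean at most $N^{3/2}$. Changing one of the $N^2$ vectors changes it by at most $2$. By McDiarmid's inequality, it exceeds its mean by $4N\sqrt{Nd\ln N}$ with probability at most $e^{-8Nd\ln N}$.

By (6), there are at most $e^{5Nd\ln N}$ pairs $(\epsilon,b)$, so a union bound covers all $d\le N/2$. For larger $d$, (ii) is trivial because its left side is at most $N^2$. □

For $g,h\in\mathbb R^k$ and $1\le a\le N$, define

$$P_a(g,h):=\big(\Theta(\xi_{0i}\cdot g+\xi_{ai}\cdot h)\big)_{i=1}^N.$$

Write $P(g)=P_a(g,0)$, which does not depend on $a$. The code $X$ consists of all the patterns $P_a(g,h)$. Homogeneous halfspaces in $\mathbb R^{2k}$ have VC dimension $2k$, so the Sauer–Shelah lemma gives $T\le N(N+1)^{2k}\le N^{CD^8\ln N}$.

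From now on, fix a threshold model of dimension $d$ satisfying (1).

### B.2 A budget for each hyperplane

For each model neuron $c$, the function $g\mapsto c(P(g))$ is constant on the cells cut out by the $N$ hyperplanes with normals $\zeta_i=\xi_{0i}$. The same holds for $(g,h)\mapsto c(P_a(g,h))$, with normals $\zeta_i=(\xi_{0i},\xi_{ai})$. By Lemma 4(i), the hyperplanes $\zeta_i^\perp$ are distinct in both cases.

Let $J_ic$ denote the jump of the function across $\zeta_i^\perp$, in the direction $\zeta_i$. Patterns on the two sides of a facet differ in exactly one coordinate. Hence (1) gives

$$\sum_c\nu_c|J_ic|\le D/N\qquad\text{almost everywhere on }\zeta_i^\perp.\tag{7}$$

Average either function against a nondegenerate Gaussian density $\varphi$. By integration by parts, the gradient of this average with respect to the mean of $\varphi$ is

$$\sum_iw_i^c\,\zeta_i,\qquad w_i^c=\frac1{\|\zeta_i\|}\int_{\zeta_i^\perp}(J_ic)\,\varphi\,\mathrm dS.\tag{8}$$

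The quantity $\|\zeta_i\|^{-1}\int_{\zeta_i^\perp}\varphi\,\mathrm dS$ is the density at zero of $\zeta_i\cdot Z$, where $Z\sim\varphi$. If this variable has variance at least $\sigma^2$, then (7) gives

$$\sum_c\nu_c|w_i^c|\le K/N.\tag{9}$$

### B.3 Large distances force large gradients

Let $g,g',\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $p_c\le1/2$ be the probability of the less likely value of $c(P(g))$. Then

$$p_c\le\mathbb E|c(P(g))-c(P(g'))|\le2p_c.$$

Since $\mathbb E\,\delta(P(g),P(g'))=1/2$, condition (1) gives $1/4\le\sum_c\nu_cp_c\le D/2$.

By (7), the Gaussian surface areas of the sets $\{g:c(P(g))=1\}$ have $\nu$-weighted sum at most $D$. Put $p_0=\exp(-64D^2/c_0^2)$. By isoperimetry, neurons with $p_c\le p_0$ contribute at most $1/8$ to $\sum_c\nu_cp_c$.

We discard these neurons. The upper bound in (1), and hence (7) and (9), still hold for the remaining ones. Moreover,

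$$\sum_c\nu_cp_c\ge\tfrac18,\qquad V:=\sum_c\nu_c\le D/p_0=e^{O(D^2)}.$$

Let $F_c(g)=\mathbb E_\gamma\,c(P(g+\sigma\gamma))$. Then

$$\sum_c\nu_c\,\mathbb E|F_c(g)-c(P(g))|\le D\,\mathbb E\,\delta\big(P(g),P(g+\sigma\gamma)\big)=\frac{D\arctan\sigma}{\pi}\le\frac1{32}.$$

Consequently $\sum_c\nu_c\,\mathbb E|F_c(g)-F_c(g')|\ge1/16$. By Pisier's inequality, there is a point $g_0$ at which the gradients $v_c=\nabla F_c(g_0)$ satisfy

$$\sum_c\nu_c\|v_c\|\ge\tfrac1{32}.\tag{10}$$

By (8), $v_c=\sum_iw_i^c\,\xi_{0i}$, with coefficients obeying (9).

### B.4 The gradients reveal the random weights

For $1\le a\le N$, let $\Pi_a=P_a(g_0+\sigma\gamma,\tau\gamma')$, and define

$$v_{ca}=\sigma^{-1}\mathbb E[\gamma\,c(\Pi_a)],\qquad v'_{ca}=\tau^{-1}\mathbb E[\gamma'c(\Pi_a)].$$

These are the two components of the gradient of $(g,h)\mapsto\mathbb E\,c(P_a(g+\sigma\gamma,h+\tau\gamma'))$ at $(g_0,0)$. By (8), they have expansions with the *same* coefficients,

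$$v_{ca}=\sum_iw_i^{ca}\,\xi_{0i},\qquad v'_{ca}=\sum_iw_i^{ca}\,\xi_{ai},$$

and (9) gives $\sum_c\nu_c\|w^{ca}\|_1\le K$.

We first compare $v_{ca}$ with $v_c$. Let $\Pi=P(g_0+\sigma\gamma)$, so that $v_c=\sigma^{-1}\mathbb E[\gamma\,c(\Pi)]$. Coordinate $i$ of $\Pi$ and $\Pi_a$ can differ only if

$$|\xi_{0i}\cdot(g_0+\sigma\gamma)|\le\tau|\xi_{ai}\cdot\gamma'|,$$

which has probability at most $\tau/\sigma$. Using (1), Cauchy–Schwarz, and $\delta\le1$, we obtain

$$\sum_c\nu_c\|v_{ca}-v_c\|\le\frac D\sigma\,\mathbb E\big[\|\gamma\|\,\delta(\Pi,\Pi_a)\big]\le K\sqrt{k\tau/\sigma}=K\kappa.\tag{11}$$

Next, put $L_c=\|w^c\|_1+1/V$ and $\hat w^c=w^c/L_c$. By (9),

$$\|\hat w^c\|_1\le1,\qquad\sum_c\nu_cL_c\le2K,\qquad\sum_c\nu_c|\hat w_i^c|\le VK/N.\tag{12}$$

By Lemma 4(i), the Gram matrices of $(\xi_{0i})_i$ and $(\xi_{ai})_i$ differ by at most $2\kappa$ in each entry. Since $\|v_c\|\le L_c$,

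$$\begin{aligned}\sum_i\hat w_i^c\,\xi_{ai}\cdot v'_{ca}&\ge\frac{v_c\cdot v_{ca}}{L_c}-2\kappa\|w^{ca}\|_1\\&\ge\frac{\|v_c\|^2}{L_c}-\|v_{ca}-v_c\|-2\kappa\|w^{ca}\|_1.\end{aligned}$$

By Cauchy–Schwarz, (10), and (12), we have $\sum_c\nu_c\|v_c\|^2/L_c\ge2^{-11}/K$. Together with (11), this shows that for every $a$,

$$\sum_c\nu_c\sum_i\hat w_i^c\,\xi_{ai}\cdot v'_{ca}\ge\frac{2^{-11}}K-3K\kappa\ge\frac{2^{-12}}K.\tag{13}$$

The coefficients $\hat w_i^c$ do not depend on $a$, so we can average over $a$. Define

$$\Gamma(c,i)=\frac1N\sum_{a=1}^N\xi_{ai}\cdot v'_{ca}.$$

For each $i$, let $c_i$ be a model neuron maximizing $|\Gamma(c,i)|$, and choose $\epsilon_i=\pm1$ so that $\epsilon_i\Gamma(c_i,i)\ge0$. Averaging (13) and using the last bound in (12), we get

$$\frac{2^{-12}}{VK^2}\le\frac1N\sum_i\epsilon_i\Gamma(c_i,i)=\frac1{\tau N^2}\sum_a\mathbb E\Big[\gamma'\cdot\sum_i\epsilon_i\,c_i(\Pi_a)\,\xi_{ai}\Big].$$

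For each $a$, choose $x_a\in X$ maximizing $\|\sum_i\epsilon_ic_i(x)\xi_{ai}\|$. The matrix $b_{ia}=c_i(x_a)$ has pre-activation dimension at most $d$. Since $\mathbb E\|\gamma'\|\le\sqrt k$, Lemma 4(ii) yields

$$\frac{2^{-12}}{VK^2}\le\frac{5\sqrt k}{\tau}\sqrt{\frac{d\ln N}N}.$$

Finally, $\tau^2/k=\sigma^2\kappa^4/k^3$, $k=O(D^8\ln N)$, and $V\le e^{O(D^2)}$. Rearranging gives $d\ge e^{-CD^2}N/\ln^4N$. □

## C Proof of Proposition 1

Let $N=2^L$. Choose $x^1,\dots,x^N\in\{0,1\}^N$ with the following property: the matrix $(x^a_i)$ differs in more than a quarter of its entries from every matrix of pre-activation dimension at most $c_1N$, even after any rows of the latter are complemented.

A random choice has this property if $c_1$ is small enough. It is that close to a given matrix with probability at most $e^{-N^2/8}$, and the number of candidates is at most $2^N$ times the bound (6).

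Let $x^0$ be the all-ones vector. For a dyadic interval $I\subset\{1,\dots,N\}$, let $x^a_I$ equal $x^a$ on $I$ and zero elsewhere. The code consists of the zero vector and all the $x^a_I$, $0\le a\le N$. It has at most $2N(N+1)$ patterns, including the coordinate vectors $e_i$.

Consider a model satisfying (1) with $D=1+\varepsilon$, where $\varepsilon=1/(24L)$, and put $\tilde c(x)=|c(x)-c(0)|$. For $|I|\ge2$, let $u$ and $v$ be the restrictions of $x^a$ to the two halves of $I$. Expanding the square gives

$$\begin{aligned}\sum_c\nu_c\big(\tilde c(u+v)-\tilde c(u)-\tilde c(v)\big)^2={}&\delta'(0,u)+\delta'(0,v)+\delta'(u,u+v)+\delta'(v,u+v)\\&-\delta'(0,u+v)-\delta'(u,v).\end{aligned}$$

By (1), the right side is at most $2\varepsilon|I|/N$. The expression being squared is an integer, so its absolute value is at most its square. Summing over all $I$ and telescoping, we obtain, for every $a$,

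$$\sum_c\nu_c\Big|\tilde c(x^a)-\sum_ix^a_i\,\tilde c(e_i)\Big|\le2\varepsilon L.\tag{14}$$

Let $m_c=\sum_i\tilde c(e_i)$. Taking $a=0$ in (14) shows that $\sum_{c:\,m_c\ge2}\nu_cm_c\le4\varepsilon L$.

Let $\omega_i$ be the total weight of the neurons with $m_c=1$ and $\tilde c(e_i)=1$. Since $\sum_c\nu_c\tilde c(e_i)\ge1/N$, it follows that $\sum_i(1/N-\omega_i)_+\le4\varepsilon L$.

Let $h_i$ be the minimum, over all model neurons $c$, of the fraction of $a\in\{1,\dots,N\}$ with $\tilde c(x^a)\ne x^a_i$. Averaging (14) over these $a$ gives $\sum_i\omega_ih_i\le2\varepsilon L$. Therefore

$$\frac1N\sum_ih_i\le6\varepsilon L=\frac14.$$

Up to complementing rows, the minimizing neurons thus form a matrix of pre-activation dimension at most $d$ that differs from $(x^a_i)$ in at most a quarter of its entries. Hence $d>c_1N$. □
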